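# Recovering the Truth from Votes after DeGroot Averaging Can Be Cryptographically Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

When votes are noisy estimates of a correct outcome, the maximum likelihood rule is the most accurate way to combine them. On a social network, likelihoods can be hard to compute. That would matter little if some efficient rule were always nearly as accurate. We ask whether this is so when voters receive independent binary signals, each correct with a fixed rational probability $p\in(1/2,1)$, average their neighbors' opinions as in DeGroot's model, and then vote.

We first show that this model can imitate every neutral noise model computed by polynomial-size formulas, except that with probability $p$ it discloses the correct outcome. One round on a weighted undirected network suffices. An unweighted network also suffices, for any fixed and sufficiently large number of rounds, if one more signal is disclosed. Assuming a one-way function in $\mathrm{NC}^1$, we then construct networks with $n$ voters on which the maximum likelihood rule errs with probability $\exp(-n^{\Omega(1)})$, while every efficient rule errs with probability at least $(1-p)/2-o(1)$ in the weighted case and $(1-p)^2-o(1)$ in the unweighted case. For monotone rules, the same separation holds without any assumption.

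## Introduction

Deliberation can spoil an election in more than one way. It can destroy information: if everyone ends up repeating one person's opinion, no method of counting will recover what the others knew. It can also merely rearrange information, so that a majority count is misleading but an organizer who understands the social network could still do well. The maximum likelihood approach to voting is aimed at the second situation. It suggests that as long as the truth is still present in the votes, a well-designed rule will find it.

In this paper, we show that there is a third possibility: deliberation can *encrypt* the truth. The votes then determine the correct alternative with overwhelming probability, and yet no efficient rule finds it reliably, even with full knowledge of the network.

Conitzer (2013) introduced a model of voting on social networks in which computing likelihoods is #P-hard. He asked which phenomena would appear in richer models, and proposed combining the maximum likelihood approach with DeGroot's model of opinions that evolve over time. We study the plainest such combination. The voters are equally competent and sincere, and all they do is take averages.

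Worst-case hardness does not by itself stop an organizer from choosing well. The hard profiles may almost never occur, and a different rule may be almost as accurate. Our main result (Theorem 3) excludes both possibilities on the networks that we construct, under a standard cryptographic assumption. It concerns profiles drawn from the model itself, and it applies to all efficient rules. In the weighted case, asking a single voter is asymptotically within a factor of two of the best efficient rule, although the maximum likelihood rule almost never errs. The result follows from two unconditional theorems, which show that averaging can imitate a very wide class of other noise models.

## Background

We first review work on voting and opinion formation in networks. We then state the two results from cryptography that our main theorems use.

### Maximum Likelihood Voting on Social Networks

There are two alternatives, $-1$ and $1$, and the correct one, $c$, is uniformly random. A noise model specifies the distribution of the vote profile $A_V$ given $c$. The *error* of a voting rule is the probability that it does not return $c$. The maximum likelihood rule returns a $\hat c$ maximizing $P(A_V\mid\hat c)$, and no rule has smaller error.

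Conitzer (2012) gave conditions under which this rule ignores the network. In his later *independent conversations model* (Conitzer 2013), each edge carries an independent signal and each voter follows the majority of her edges. There, likelihoods are #P-hard, but a joint point estimate of $c$ and the signals takes polynomial time. The hardness does not prevent efficient recovery of $c$. Each signal affects only two votes, so the vote total has variance $O(n)$, and simple majority already has vanishing error. Procaccia, Shah, and Sodomka (2015) and Doucette et al. (2019) give positive results for other network models.

### Review: Opinions That Change over Time

Golub and Jackson (2010) characterize when the limiting consensus in the model of DeGroot (1974) is accurate. Becker, Guilbeault, and Smith (2021) study a binary vote taken after such averaging. For majority dynamics, Berger (2001) and Mossel, Neeman, and Tamuz (2014) show that a few voters can mislead the electorate, and Tamuz and Tessler (2015) ask when the final opinions still determine the truth. These works place no computational limit on the observer.

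The closest hardness result that we know is that of Hązła et al. (2019). They show that the beliefs of fully Bayesian agents in a network are PSPACE-hard to approximate in the worst case. In our setting the agents' computations are trivial, and the difficulty falls on the organizer, on typical profiles.

### Review: Tools from Cryptography

An *efficient* rule or adversary is a family of polynomial-size circuits, possibly randomized. Such a rule may be tailored to the network. The class $\mathrm{NC}^1$ consists of the functions computed by uniformly generated formulas of polynomial size.

**Fact 1** (Ishai and Kushilevitz 2002; Applebaum, Ishai, and Kushilevitz 2006). *Given Boolean formulas for a map $g$, one can construct in polynomial time a map $\hat g(u,r)$ whose outputs are polynomials of degree at most 3 over $\mathrm{GF}(2)$, together with two polynomial-time algorithms. The first recovers $g(u)$ from $\hat g(u,r)$, for every $r$. The second, given only $g(u)$, samples the distribution of $\hat g(u,r)$ for uniform $r$.*

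**Fact 2** (Haitner, Reingold, and Vadhan 2013). *If there is a one-way function in $\mathrm{NC}^1$, then there is a pseudorandom generator in $\mathrm{NC}^1$ that stretches its seed by one bit.*

Security is always meant against efficient adversaries in the above sense. The hypothesis of Fact 2 follows from any of the usual assumptions about factoring, discrete logarithms, or lattices.

Votes are monotone functions of signals, and monotonicity is a known obstacle in cryptography. Goldreich and Izsak (2012) show that one-way functions can be made monotone, but pseudorandom generators cannot. Their construction uses the idea of Berkowitz (1982) that monotonicity is no restriction on a single slice of the cube. We borrow this idea, as well as the folklore technique of hiding a small integer under wide noise. The new difficulties are that each vote is a single weighted majority, that every signal is biased toward the secret, and that every person in the network casts a public vote.

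## A Model in Which Voters Average Their Opinions

Throughout, $p\in(1/2,1)$ is a fixed rational number, and

$$\theta=2p-1,\qquad \pi=\frac{\theta}{1+\theta}<\frac12 .$$

Distances between distributions are total variation distances. Implied constants and polynomials may depend on $p$ and on the number of rounds.

### The DeGroot Voting Model

**Definition 1** (DeGroot voting model). *A weighted network is a connected undirected graph with positive integer edge weights, possibly with loops. It is unweighted if all weights are 1 and there are no loops. Each voter $v$ receives a signal $x_v\in\{-1,1\}$, equal to $c$ with probability $p$, independently given $c$. Her initial opinion is $x_v$. In each of $T$ rounds, all voters simultaneously adopt the weighted average of their neighbors' opinions. The vote $A_v$ is the sign of $v$'s final opinion, or $x_v$ if that opinion is zero.*

Each vote is a monotone odd function of the signals, and so is correct with probability at least $p$ (Mossel, Neeman, and Tamuz 2014). Thus, error at most $1-p$ is always achievable by asking one voter.

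We next describe the noise models that will be imitated.

**Definition 2** (Formula model). *A formula model is a map $g(c,w)$ between vectors of signs, given by Boolean formulas, with $g(-c,-w)=-g(c,w)$. Its profile is $g(c,w)$, where $w$ is a vector of independent signals. Its size is the number of inputs plus the total size of the formulas. Given one more independent signal $x_*$, its leaky observation is*

$$Y=\begin{cases}\text{an announcement of } c&\text{if }x_*=c,\\ \text{the profile } g(c,w)&\text{if }x_*=-c.\end{cases}$$

The independent conversations model is a formula model, because majority has polynomial-size formulas. More generally, suppose that formulas $f(c,r)$ sample a noise model from fair coins $r$. Suppose also that the model is *neutral*, meaning that $f(-c,r)$ is distributed as $-f(c,r)$. Let $\rho$ be the product of a long block of signals of odd length. Let each coin be the product of a separate long block of even length. Then $g(c,w)=\rho f(\rho c,r)$ is a formula model, and its distribution matches that of $f$ up to an error exponentially small in the block length.

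**Definition 3** (Equivalence). *The votes $A_V$ are $k$-equivalent to an observation $Y$ if there are algorithms $\mathrm{Dec}$ and $\mathrm{Sim}$, running in time polynomial in $k$, such that for each value of $c$:*

1. *$\mathrm{Dec}(A_V)=Y$ except with probability $2^{-k}$;*
2. *the distributions of $(Y,A_V)$ and $(Y,\mathrm{Sim}(Y))$ are within $1/k$.*

Neither algorithm is given $c$. The first condition says that the votes reveal $Y$, and the second says that they reveal almost nothing else. In all of our constructions, the two algorithms are produced along with the network.

**Example 1.** *Let $p=2/3$. Consider many groups of voters. Each group listens to its own crowd of $M$ people with weight 1 each, and to a common influencer $*$ with weight $M/3$. If the influencer is right, then with high probability all groups vote for $c$. If she is wrong, she exactly cancels the expected contribution of each crowd, and the groups' votes resemble fair coins.*

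*In the latter case, a group is exactly tied with probability of order $M^{-1/2}$. Tiny differences between its members' weights then decide their votes, and these differences can be positive or negative. About $\sqrt M$ groups suffice to see a tie, whereas at least on the order of $M$ groups would be needed to detect the remaining bias of the coins. Between these two scales, the tied groups can carry a message while the other groups reveal almost nothing.*

### Imitating Other Noise Models in One Round

We first design the message, allowing weights of either sign.

**Lemma 1.** *Let $g(u)$ be given by formulas of size at most $k$. In time polynomial in $k$, one can construct affine forms $\ell_1,\dots,\ell_J$ in sign vectors $(u,y)$, and polynomial-time algorithms $\mathrm{Dec}_0$ and $\mathrm{Sim}_0$, with the following properties. The forms have polynomially bounded integer coefficients and never vanish, and $\ell_1=1$, $\ell_2=-1$. Writing $E(u,y)=(\operatorname{sgn}\ell_j(u,y))_{j\le J}$:*

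1. *$\mathrm{Dec}_0(E(u,y))=g(u)$ for all $u$ and $y$.*
2. *For each $u$, if the entries of $y$ are i.i.d. with mean $\theta$, or i.i.d. with mean $-\theta$, then $E(u,y)$ is within $k^{-3}$ of $\mathrm{Sim}_0(g(u))$.*

*Proof.* Identify a sign $s$ with the bit $(1+s)/2$. Take $\hat g$ from Fact 1, and replace each of its coins by the sum modulo 2 of $L$ fresh bits of $y$. Each such sum is within $\theta^L$ of uniform. For a suitable $L=O(\log k)$, the coins are therefore jointly within $k^{-3}/2$ of uniform. Each output of $\hat g$ now has the form

$$P=\mu_1+\dots+\mu_d \pmod 2,$$

where $d$ is polynomially bounded and each $\mu_i$ is a product $bb'b''$ of three bits. Factors may be repeated or equal to the constant 1.

For each output $P$, form independent integers $N_0,\dots,N_d$. Each is the sum of $L'$ fresh bits of $y$ minus the sum of $L'$ further fresh bits. The distribution of $N_i$ is symmetric, and complementing all bits negates $N_i$. Hence this distribution is the same for means $\theta$ and $-\theta$.

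We publish the integers

$$U_i=\mu_i+N_i\quad(1\le i\le d),\qquad U_0=N_1+\dots+N_d+2N_0,$$

by reporting whether $U_i\ge j$ for each $j$ in its polynomial range. These are affine inequalities. This is clear for $U_0$, and for $i\ge1$ we have

$$U_i\ge j\iff b+b'+b''+3N_i\ge 3j.$$

An integer inequality $h\ge0$ in bits is reported by the sign of $2h+1$. This form never vanishes and has integer coefficients in the sign variables. These forms, together with the constants $1$ and $-1$, are the $\ell_j$.

Since $\sum_{i\ge1}U_i-U_0\equiv P\pmod 2$, we can recover $\hat g$, and from it $g(u)$.

For the second property, condition on all bits other than those in the $N_i$. The published integers are in bijection with

$$\Bigl(U_1,\dots,U_d,\ \sum_{i\ge1}U_i-U_0\Bigr)=\Bigl(N_1+\mu_1,\dots,N_d+\mu_d,\ P-2\bigl(N_0-\lfloor\textstyle\sum_i\mu_i/2\rfloor\bigr)\Bigr).$$

A binomial distribution is unimodal, so shifting it by 1 moves it by a distance equal to its largest atom. Shifting $N_i$ by 1 thus moves it by $O(1/\sqrt{L'})$. The displayed vector is therefore within $O(d/\sqrt{L'})$ of $(N_1,\dots,N_d,P-2N_0)$, which can be sampled from the bit $P$ alone.

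The algorithm $\mathrm{Sim}_0$ samples $\hat g$ using Fact 1 and then samples these vectors. A polynomially large $L'$ makes the sum of the shift errors at most $k^{-3}/2$. $\square$

We now remove the negative weights and the constant terms. A *panel* is a list of linear forms $F$, with nonnegative integer coefficients, in the signals of a set of *sources*. The sources include $*$ and the holders of $w$. The panel's votes are the signs of its forms. We write $|F|$ for the sum of the coefficients of $F$, and call a coefficient divided by $|F|$ a *share*.

**Lemma 2.** *Let $g$ be a formula model of size at most $k$, with $k$ sufficiently large. In time polynomial in $k$, one can construct a panel of nonvanishing forms with polynomially bounded coefficients, such that:*

1. *Its votes satisfy Definition 3 for $Y$, with errors $O(e^{-2k})$ and $O(k^{-2})$ in place of $2^{-k}$ and $1/k$.*
2. *Given $x_*=c$, all of its votes equal $c$ except with probability $e^{-2k}$.*
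3. *For some $M\ge k^{12}$, in every form the share of $*$ is $\pi+O(1/k)$, and every other share is $O(1/M)$.*

*Proof.* Apply Lemma 1 to $g$, with $u=(c,w)$. Let $m\ge2$ be the total length of $w$ and $y$, padding $y$ so that $m$ is even. Let $M$ be the least integer with $M\ge(mk)^{12}$ and $pM$ an integer. For $H\sim\mathrm{Bin}(M,p)$, put

$$\alpha=2p(1-p)\Pr[H=pM]=\Theta(M^{-1/2}),\qquad K=\lceil 4k/\alpha\rceil .$$

There are $K$ groups of $J$ forms. The signals $x_*$ and $w$ are common to all groups. Each group also has private signals $y$, $s_1,\dots,s_M$, $a$, and $a'$. For a given group, define

$$B=\theta Mx_*+\sum_i s_i+\sum_i w_i+\sum_i y_i,\qquad S=2B+a+a'.$$

The integer $B$ is even. Hence $S$ has the sign of $B$ when $B\ne0$, and $S=0$ exactly when $B=0$ and $a'=-a$.

Choose an integer $\Lambda$ that exceeds, for every $j$, the sum of the absolute values of the coefficients of $\ell_j$, including its constant term. The forms of the group are

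$$F_j=\Lambda S+a\,\ell_j(-ax_*,\,aw,\,ay).$$

Because $a^2=1$, the second term is a linear form in $a,x_*,w,y$. By the choice of $\Lambda$, all coefficients of $F_j$ are nonnegative. The coefficient of $x_*$ is $2\Lambda\theta M+O(\Lambda)$, the others are at most $3\Lambda$, and $|F_j|=2\Lambda(1+\theta)M+O(\Lambda m)$. This gives the third property.

If $S\ne0$, the group votes unanimously for $\operatorname{sgn}S$. If $S=0$, we call the group *tied*, and its votes are

$$a\,E(-ax_*,aw,ay).$$

In either case no form vanishes. The first two votes of a tied group are $a$ and $-a$, so we can recognize the tie and read off $a$. Applying $\mathrm{Dec}_0$ and using the oddness of $g$, we obtain

$$a\,g(-ax_*,aw)=g(-x_*,w). \tag{1}$$

The algorithm $\mathrm{Dec}$ returns this profile if some group is tied. Otherwise it announces the vote of the first group.

*Suppose that $x_*=c$.* Since $m\le\theta M$, we have $cB>0$ whenever $c\sum_i s_i>0$. By Hoeffding's inequality, all groups vote for $c$ except with probability $Ke^{-\theta^2M/2}\le e^{-2k}$. This proves the second property. It also proves the first property in this case, with $\mathrm{Sim}$ returning the unanimous profile.

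*Suppose that $x_*=-c$.* Condition on $w$ and on the vectors $y$ of all groups. Each group has one of four *statuses*: unanimous for $1$, unanimous for $-1$, tied with $a=1$, or tied with $a=-1$. Under this conditioning, the statuses are independent.

In a given group, let $H$ count the correct signals among the $s_i$. Then $cB=2(H-pM+e)$ for a fixed integer $e$ with $|e|\le m/2$. Within distance $m$ of $pM$, consecutive binomial probabilities have ratio $1+O(m/M)$. So each tied status has probability

$$p(1-p)\Pr[H=pM-e]=\frac\alpha2\bigl(1+O(m^2/M)\bigr).$$

In particular, some group is tied except with probability $(1-\alpha/2)^K\le e^{-2k}$. In that event, (1) gives $\mathrm{Dec}=g(c,w)=Y$.

By the Berry–Esseen theorem, each unanimous status has probability $1/2+O(m/\sqrt M)$. Compare this with the *reference distribution*, in which each unanimous status has probability $(1-\alpha)/2$ and each tied status has probability $\alpha/2$. For one group, the chi-squared divergence from the reference distribution is $O(m^2/M)$, and this bounds the relative entropy. By additivity and Pinsker's inequality, the $K$ statuses are within

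$$O\bigl(\sqrt{Km^2/M}\bigr)=O\bigl(m\sqrt k\,M^{-1/4}\bigr)=O(k^{-2})$$

of $K$ independent reference statuses.

At this cost, we may treat the statuses as independent of $c$, $w$, and all the vectors $y$. Now condition on $c$, $w$, and the statuses only. The vectors $y$ of different groups are independent. In a tied group, $ay$ is i.i.d. with mean $\theta$ or $-\theta$. By Lemma 1, the group's votes are within $k^{-3}$ of

$$a\,\mathrm{Sim}_0(g(ac,aw))=a\,\mathrm{Sim}_0(aY).$$

So $\mathrm{Sim}$ draws reference statuses and fills in each tied group independently in this way. The expected number of tied groups is $K\alpha\le4k+1$, so the additional error is $O(k^{-2})$. $\square$

In a network, the sources must vote too. If they voted their own signals, the correct alternative would be obvious. Edge weights make this easy to prevent.

**Theorem 1.** *Let $g$ be a formula model of size at most $k$, with $k$ sufficiently large. In time polynomial in $k$, one can construct a weighted network, with polynomially bounded weights, whose votes after one round are $k$-equivalent to $Y$.*

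*Proof.* Take the panel of Lemma 2, and let $n_0$ be its number of sources. For each form, create a *panelist*, joined to the sources by edges whose weights are the nonzero coefficients of the form. After one round, the panelists cast the panel's votes.

Add $D$ new sources, where $D=\Theta(n_0^2k^4)$ and $\theta D$ is an integer. Put $\omega_*=\theta D$, and $\omega_u=1$ for every other source $u$. Join each pair of sources $u,u'$, including $u=u'$, by an edge of weight $\Gamma\omega_u\omega_{u'}$, where $\Gamma=1+\sum_F|F|$. Whenever $\sum_u\omega_ux_u\ne0$, all sources vote for the sign of this sum.

Condition on $x_*=-c$ and on the signals of the original sources. By the Berry–Esseen theorem, each sign has probability $1/2+O(n_0/\sqrt D)=1/2+O(k^{-2})$. So when $Y$ is a profile, $\mathrm{Sim}$ simulates the panel and lets all sources follow one independent fair coin. When $Y$ announces $c$, it simply runs the model with $x_*=c$. The algorithm $\mathrm{Dec}$ reads only the panel. $\square$

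### Edge Weights Are Not Needed

Without weights, there is a more serious obstacle. A heavily weighted relationship has to be replaced by many intermediaries. These bring their own signals, whose average reveals $c$, and they also vote. We will arrange that, when the influencer is wrong, everyone outside the panel repeats the signal of a single voter $z$.

**Theorem 2.** *There is a $T_0=T_0(p)$ such that the following holds for each fixed $T\ge T_0$. Let $g$ be a formula model of size at most $k$, with $k$ sufficiently large. In time polynomial in $k$, one can construct an unweighted network whose votes after $T$ rounds are $k$-equivalent to $(Y,x_z)$, where $x_z$ is one additional independent signal.*

*Proof.* A voter's final opinion is the expected signal at the endpoint of a $T$-step random walk that starts at her vertex. We design these walks, starting from the panel of Lemma 2.

*Building blocks.* The graph has *major* and *minor* vertices. Each major vertex creates some edges, called its *own* edges. Its other edges are *incoming*. It has at least $D$ own edges, and at least $D$ times as many own edges as incoming ones, where $D\ge M$ is a polynomial in $k$ chosen below.

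The *ideal walk* follows a uniformly random own edge at a major vertex, and a uniformly random edge at a minor vertex. It can be coupled to agree with the true walk for $T$ steps, except with probability $T/D$. Using it therefore changes each opinion by at most $2T/D$.

A *pipe of delay 2* to a target is an own edge to a new minor vertex whose only other neighbor is the target. A *pipe of delay $t\ge3$* is an own edge to a new major vertex, all of whose own edges are pipes of delay $t-1$ to that target. An ideal walk that takes a pipe of delay $t\ge3$ reaches the target after $t+2\xi$ steps, where $\Pr[\xi=i]=2^{-i-1}$ for $i\ge0$. The same holds for $t=2$ if all own edges of the starting vertex are such pipes.

A *reservoir* is a set of own edges of a major vertex, called its *hub*. A fraction $\kappa$ of them lead to new minor vertices that are joined in pairs, forming triangles with the hub. The rest lead to new minor leaves. A walk confined to a reservoir induces an irreducible aperiodic chain on three states (hub, leaf, triangle vertex), with mean return time $2+\kappa$ to the hub. Let $h_t$ be the probability that this chain, started at the hub, is there at time $t$, and put $h_{-1}=0$. Then

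$$h_t\to\sigma:=\frac1{2+\kappa},\qquad h_t+h_{t-1}\ge\frac12\quad(t\ge0).$$

The inequality holds because both other states lead to the hub with probability at least $1/2$.

*Constants.* The following choices depend only on $p$. Take a rational $\kappa\in(0,1)$ with $\sigma>\pi$, and set

$$\beta=\frac{1-\pi/\sigma}{32},\qquad \varepsilon=\frac{(1-\theta)\beta}{100}.$$

Choose $t_0$ so that, from any state, the reservoir chain is at the hub with probability within $\varepsilon$ of $\sigma$ at all times $t\ge t_0$. Choose $\tau\ge3$ with $\Pr[3+2\xi>\tau-t_0]\le\varepsilon$. Finally, choose a rational $\gamma>0$ with $\gamma(\tau+2+t_0)\le\varepsilon$. We will take $T_0>\tau$.

*The graph.* The sources and $z$ are major vertices. Own edges are created in the following order.

1. For each form $F$, a panelist is the root of a *trunk*. This is a tree of major vertices whose leaves, called *forks*, all have depth $T-\tau$. Above the forks, own edges lead to children. For a number $\eta=\eta_F$ fixed below, the own edges of each fork are divided as follows:
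   - a fraction $\eta$ are pipes of delay 3 to $*$;
   - a fraction $(1-\eta)/2$ are pipes of delay $\tau$ to the other sources, in proportion to their coefficients in $F$;
   - a fraction $(1-\eta)/2$ are pipes of delay $\tau+1$ to $z$.
2. At each source other than $*$, all own edges are pipes of delay 2 to $z$.
3. At $*$, a fraction $\gamma$ of the own edges are pipes of delay $\tau$ to $z$. The rest form a reservoir.
4. The own edges of $z$ form a reservoir.

A vertex's incoming edges are known before its own edges are created. The fractions at each vertex will have a polynomially bounded common denominator, and the construction has $O(T)$ levels. So the graph has polynomial size. It is connected and has no loops or parallel edges.

*Walks through the influencer.* Consider an ideal walk started at $*$, at a time $t\ge t_0$. A walk that takes a pipe to $z$ never returns, so the probability of being at $*$ is at most $h_t\le\sigma+\varepsilon$.

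Each step enters such a pipe with probability at most $\gamma$, and the mean transit time is $\tau+2$. Hence, at time $t-t_0$, the walk is in one of the two reservoirs except with probability $\gamma(\tau+2)$. It then follows the reservoir chain for $t_0$ steps except with probability $\gamma t_0$. So at time $t$ it is in $\{*,z\}$ with probability at least $\sigma-2\varepsilon$.

By the choice of $\tau$, a walk that starts at a fork and takes a pipe to $*$ therefore satisfies

$$\Pr[\text{at } *]\le\sigma+2\varepsilon,\qquad \Pr[\text{at } * \text{ or } z]\ge\sigma-3\varepsilon\qquad\text{at all times }t\ge\tau. \tag{2}$$

At time $\tau$, this walk cannot yet be at $z$. Its probability $\sigma'$ of being at $*$ at that time is thus a rational constant in $[\sigma-3\varepsilon,\sigma+2\varepsilon]$.

*The panelists.* Let $\varphi=\pi+O(1/k)$ be the share of $*$ in $F$. Set

$$\psi=\frac{\varphi-\pi}{4(1-\varphi)},\qquad \eta=\frac{\pi+\psi}{\sigma'+\psi},\qquad \lambda=\frac{1-\eta}{4(1-\varphi)}.$$

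Then $\eta$ has a polynomially bounded denominator, and

$$\eta\sigma'=\pi+(1-\eta)\psi=\lambda\varphi+(1-\lambda)\pi .$$

For large $k$, we have $0<\eta\le\pi/\sigma+11\varepsilon$, using $\sigma>1/3$. Consequently $1-\eta\ge16\beta$ and $4\beta\le\lambda<1$. Also, $|\eta\sigma'-\pi|\le\varepsilon$.

An ideal walk from a trunk vertex never returns to its start. Any other vertex that is neither a source nor $z$ can be visited only after using one of at most two particular own edges. So it is visited within $T$ steps with probability at most $2T/D$.

The panelist's walk reaches a fork with $\tau$ steps left. It ends at $*$ with probability $\eta\sigma'$. It ends at the other sources with total probability $(1-\eta)/4=\lambda(1-\varphi)$, divided in proportion to their coefficients. It cannot end at $z$. The remaining mass, $(1-\lambda)(1-\pi)$, consists of atoms of size at most $2T/D$.

Signals have mean $\theta c$, and $(1-\pi)\theta=\pi$. By Hoeffding's inequality, except with probability $e^{-\Omega(\sqrt D)}$, the panelist's opinion is within $D^{-1/4}+2T/D$ of

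$$\lambda\frac{F(x)}{|F|}+(1-\lambda)\pi\,(x_*+c).$$

Choose $D$ so that this error is less than $4\beta/|F|$ for every $F$. Recall that $F(x)$ is a nonzero integer. If $x_*=-c$, the second term vanishes, and the panelist votes $\operatorname{sgn}F(x)$. If $x_*=c$, the same is true provided that $F(x)$ has sign $c$. By Lemma 2, this holds for all forms except with probability $e^{-2k}$.

*The other voters.* For a voter who is not a panelist, let $I$ and $Z$ be the probabilities that her ideal walk ends at $*$ and at $z$. We claim that

$$I\le\pi+6\varepsilon,\qquad Z\ge\beta,\qquad I+Z\ge\pi+\beta-6\varepsilon. \tag{3}$$

First suppose that she is at depth $j\ge1$ in a trunk. Her walk reaches a fork with $\tau+j$ steps left. By (2), $I\le\eta(\sigma+2\varepsilon)\le\pi+6\varepsilon$, and the pipes to $*$ contribute at least $\eta(\sigma-3\varepsilon)\ge\pi-6\varepsilon$ to $I+Z$.

Each of the other two kinds of pipe is taken with probability at least $8\beta$. A direct pipe reaches $z$ in exactly $\tau+1$ steps with probability $1/2$. The route through another source reaches $z$ in exactly $\tau+2$ steps with probability $1/4$. Together, they contribute at least

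$$8\beta\,(h_{j-1}/2+h_{j-2}/4)\ge\beta$$

to $Z$. This proves (3) for trunk vertices.

Now suppose that she is outside the trunks. Classify vertices by their role, that is, by their position in a pipe or reservoir and the type of its target or hub. This turns the ideal walk into a finite Markov chain that does not depend on $k$ or $T$, and that is eventually absorbed in the reservoir of $z$. Choose $T_0$ so that, from every such role and for all $T\ge T_0$, the walk has visited $z$ with probability at least $1-\varepsilon/4$, and $Z\ge\sigma-\varepsilon$. Then $I\le\varepsilon/4$, and (3) follows from $\sigma-\pi=32\sigma\beta>10\beta$.

Next consider the endpoint distribution outside $\{*,z\}$. From a trunk, all of its atoms are $O(1/M)$, by the bound $2T/D$ and the third property of Lemma 2. From elsewhere, we set aside the mass of at most $\varepsilon/4$ that has not visited $z$; replacing the signals on this mass by $\theta c$ changes the opinion by at most $\varepsilon/2$. The remaining atoms are at most $2T/D$. By Hoeffding's inequality, except with probability $e^{-\Omega(M)}$, the voter's opinion is thus within $\varepsilon$ of

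$$o=Ix_*+Zx_z+(1-I-Z)\theta c.$$

When $x_*=-c$, (3) gives

$$x_z\,o=\begin{cases}(1-\theta)Z-(1+\theta)(I-\pi)\ \ge\ (1-\theta)\beta-12\varepsilon&\text{if }x_z=c,\\ (1+\theta)(I+Z-\pi)\ \ge\ \beta-6\varepsilon&\text{if }x_z=-c.\end{cases}$$

Both bounds exceed $\varepsilon$, so she votes $x_z$. For $z$ herself, $I=0$, so she votes $x_z$ whatever the value of $x_*$.

*Equivalence.* The graph has polynomial size and $D\ge M\ge k^{12}$. So all of the above conclusions hold simultaneously except with probability $O(e^{-2k})$. The algorithm $\mathrm{Dec}$ decodes the panel and reads the vote of $z$. If $Y$ is a profile, $\mathrm{Sim}$ simulates the panel and lets everyone else vote $x_z$. If $Y$ announces $c$, it runs the model with $x_*=c$ and the given $x_z$. Lemma 2 supplies the required bounds. $\square$

### Computational Hardness

We can now choose a noise model whose profile determines $c$ but conceals it from efficient observers. The connection between such pairs of distributions and pseudorandom generators goes back to Goldreich (1990).

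**Theorem 3.** *Suppose that there is a one-way function in $\mathrm{NC}^1$. In each of the following settings, there is a sequence of networks with $n\to\infty$ voters on which the maximum likelihood rule has error $\exp(-n^{\Omega(1)})$, while every efficient rule has error at least*

1. *$(1-p)/2-o(1)$, for one round on weighted networks with polynomially bounded weights;*
2. *$(1-p)^2-o(1)$, for any fixed number $T\ge T_0(p)$ of rounds on unweighted networks.*

*Proof.* Let $\nu$ be a security parameter. Running $\nu$ independent copies of the generator in Fact 2 gives a pseudorandom generator $G$ in $\mathrm{NC}^1$, from $\nu^2$ signs to $\nu^2+\nu$ signs.

Let $\rho$ be a product of $2\nu^2+1$ signals. Let $r$ and $r'$ be vectors of lengths $\nu^2$ and $\nu^2+\nu$, each entry being a product of $2\nu^2$ further signals. All blocks are disjoint, and together they form $w$. For large $\nu$ and either $c$, the triple $(\rho,r,r')$ is within $2^{-\nu}$ of uniform. Define

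$$g(c,w)=(\rho,\rho X),\qquad X=\begin{cases}G(r)&\text{if }\rho c=1,\\ r'&\text{if }\rho c=-1.\end{cases}$$

Negating $(c,w)$ negates $\rho$ and preserves $X$, so this is a formula model. Apply Theorem 1 or 2, with $k$ equal to its size. Then $\nu\le k\le n\le\nu^{O(1)}$.

Consider the following rule. Run $\mathrm{Dec}$, and follow the announcement if there is one. Otherwise, return $\rho$ if $X$ is in the range of $G$, and $-\rho$ if it is not. A uniform string is in that range with probability at most $2^{-\nu}$. So this rule has error $O(2^{-\nu})=\exp(-n^{\Omega(1)})$, and the maximum likelihood rule does at least as well.

Now take any efficient rule. Composing it with $\mathrm{Sim}$ gives an efficient rule that sees only $Y$, or only $(Y,x_z)$, and whose error differs by at most $1/k$. Condition on $x_*=-c$, which has probability $1-p$. Replace $(\rho,r,r')$ by uniform signs, and then $G(r)$ by a uniform string. By pseudorandomness, this changes the error by $o(1)$.

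After these replacements, $Y$ is independent of $(c,x_z)$. The conditional error is therefore $1/2$ in the first setting. In the second, no rule does better than following $x_z$, so the conditional error is at least $1-p$. $\square$

The first bound is optimal up to a factor of two, since a single voter has error at most $1-p$. Some cryptographic assumption is also necessary. If one could approximately sample $(c,x)$ given the votes, the sampled $c$ would have vanishing error. So a separation of this kind yields a distributionally one-way function, and hence a nonuniform one-way function (Impagliazzo and Luby 1989).

In the independent conversations model, hardness can be avoided by estimating the hidden signals together with $c$. Here, even finding an explanation of the votes is hard on average.

**Corollary 1.** *If there is a one-way function in $\mathrm{NC}^1$, then there are weighted networks on which, after one round, no efficient algorithm finds a signal vector consistent with the votes with probability more than $p+o(1)$.*

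*Proof.* Let $f$ be the one-way function. Apply Theorem 1 to $g=(\rho,\rho f(r))$, with $\rho$ and $r$ as above. Equation (1) holds for every signal vector that produces a tied group. So when some group is tied, any consistent signal vector yields a preimage of $f(r)$. Given a challenge $f(r)$, draw $\rho$, run $\mathrm{Sim}$, and apply the algorithm. If the algorithm succeeds with probability $p+\delta$, this inverts $f$ with probability at least $\delta-O(1/k)$. $\square$

Whoever builds the network can also keep a key.

**Corollary 2.** *Suppose that there is a semantically secure public-key encryption scheme with errorless decryption and with encryption in $\mathrm{NC}^1$. In either setting of Theorem 3, one can efficiently generate a network together with a secret key, such that a polynomial-time rule using the key has error $\exp(-n^{\Omega(1)})$. Efficient rules that see only the network and the votes obey the lower bounds of Theorem 3, on average over the generated network.*

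*Proof.* In the proof of Theorem 3, let $X$ be an encryption of $\rho c$, with coins obtained in the same way as $r$. The network and $\mathrm{Sim}$ are built from the public key alone. The key holder runs $\mathrm{Dec}$ and decrypts. For the lower bound, replace $X$ by an encryption of $1$. $\square$

The scheme of Goldwasser and Micali (1984) qualifies, under the quadratic residuosity assumption.

### Monotone Rules Fail Unconditionally

A deterministic rule is *monotone* if changing votes from $-1$ to $1$ never changes the winner from $1$ to $-1$. With two alternatives, these are the strategy-proof rules. They include all majority rules with nonnegative weights.

**Theorem 4.** *In either setting of Theorem 3, and without any cryptographic assumption, there are networks on which a polynomial-time rule has error $\exp(-n^{\Omega(1)})$, while every monotone rule, efficient or not, obeys the stated lower bound.*

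*Proof.* Apply Theorem 1 or 2 to $g(c,w)=c$. Then $\mathrm{Dec}$ recovers $c$ except with probability $2^{-k}$.

Let $R$ be a monotone rule, and condition on $x_*=-c$. Up to an error of $O(1/k)$, we may suppose that the profile $A$ is generated by $\mathrm{Sim}$. Let $A^+$ and $A^-$ be obtained from $A$ by making all tied groups vote $1$ and $-1$, respectively. Then $R(A^-)\le R(A)\le R(A^+)$.

In $A^\pm$, the $K$ groups cast independent unanimous votes with mean $\pm\alpha$, independently of the votes outside the panel. By Pinsker's inequality, the two distributions are within $O(\alpha\sqrt K)=O(\sqrt{k\alpha})=o(1)$. Hence

$$\Pr[R(A)\ne R(A^+)]\le\Pr[R(A^+)=1]-\Pr[R(A^-)=1]=o(1).$$

But $A^+$ is independent of $c$ in the first setting, and depends on $c$ only through $x_z$ in the second. The bounds follow as in Theorem 3. $\square$

## Conclusion

We combined the maximum likelihood approach with DeGroot's model of opinion formation. The resulting model can imitate any formula model, apart from disclosing the correct alternative with probability $p$ and, on unweighted networks, one further signal. Given a one-way function in $\mathrm{NC}^1$, it follows that votes can retain the truth while every efficient rule errs with constant probability. Thus, whether information survives deliberation and whether an organizer can use it are different questions.

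Our networks are carefully engineered. They depend on $p$ and on the number of rounds, they are polynomially but very large, and they contain voters of nonvanishing influence. We make no claim about typical social networks. It would be valuable to identify structural conditions under which an efficient rule always comes close to the maximum likelihood rule.

The proofs also rely on discrete signals. With Gaussian signals, a likelihood is the Gaussian measure of a convex cone, and algorithms for log-concave integration become available (Lovász and Vempala 2006). Which other signal distributions allow deliberation to encrypt the truth remains open.

## References

Applebaum, B.; Ishai, Y.; and Kushilevitz, E. 2006. Cryptography in $\mathrm{NC}^0$. *SIAM Journal on Computing* 36(4):845–888.

Becker, J.; Guilbeault, D.; and Smith, N. 2021. The crowd classification problem: Social dynamics of binary choice accuracy. arXiv:2104.11300.

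Berger, E. 2001. Dynamic monopolies of constant size. *Journal of Combinatorial Theory, Series B* 83(2):191–200.

Berkowitz, S. 1982. On some relationships between monotone and non-monotone circuit complexity. Technical report, University of Toronto.

Conitzer, V. 2012. Should social network structure be taken into account in elections? *Mathematical Social Sciences* 64(1):100–102.

Conitzer, V. 2013. The maximum likelihood approach to voting on social networks. In *Proceedings of the 51st Allerton Conference on Communication, Control, and Computing*.

DeGroot, M. H. 1974. Reaching a consensus. *Journal of the American Statistical Association* 69(345):118–121.

Doucette, J. A.; Tsang, A.; Hosseini, H.; Larson, K.; and Cohen, R. 2019. Inferring true voting outcomes in homophilic social networks. *Autonomous Agents and Multi-Agent Systems* 33.

Goldreich, O. 1990. A note on computational indistinguishability. *Information Processing Letters* 34(6):277–281.

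Goldreich, O., and Izsak, R. 2012. Monotone circuits: One-way functions versus pseudorandom generators. *Theory of Computing* 8:231–238.

Goldwasser, S., and Micali, S. 1984. Probabilistic encryption. *Journal of Computer and System Sciences* 28(2):270–299.

Golub, B., and Jackson, M. O. 2010. Naïve learning in social networks and the wisdom of crowds. *American Economic Journal: Microeconomics* 2(1):112–149.

Haitner, I.; Reingold, O.; and Vadhan, S. 2013. Efficiency improvements in constructing pseudorandom generators from one-way functions. *SIAM Journal on Computing* 42(3):1405–1430.

Hązła, J.; Jadbabaie, A.; Mossel, E.; and Rahimian, M. A. 2019. Reasoning in Bayesian opinion exchange networks is PSPACE-hard. In *Proceedings of the 32nd Conference on Learning Theory (COLT)*.

Impagliazzo, R., and Luby, M. 1989. One-way functions are essential for complexity based cryptography. In *Proceedings of the 30th Symposium on Foundations of Computer Science (FOCS)*, 230–235.

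Ishai, Y., and Kushilevitz, E. 2002. Perfect constant-round secure computation via perfect randomizing polynomials. In *Proceedings of the 29th International Colloquium on Automata, Languages and Programming (ICALP)*, 244–256.

Lovász, L., and Vempala, S. 2006. Fast algorithms for logconcave functions: Sampling, rounding, integration and optimization. In *Proceedings of the 47th Symposium on Foundations of Computer Science (FOCS)*, 57–68.

Mossel, E.; Neeman, J.; and Tamuz, O. 2014. Majority dynamics and aggregation of information in social networks. *Autonomous Agents and Multi-Agent Systems* 28(3):408–429.

Procaccia, A. D.; Shah, N.; and Sodomka, E. 2015. Ranked voting on social networks. In *Proceedings of the 24th International Joint Conference on Artificial Intelligence (IJCAI)*.

Tamuz, O., and Tessler, R. J. 2015. Majority dynamics and the retention of information. *Israel Journal of Mathematics* 206:483–507.
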